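# Sharp Worst-Case Dictionary Bounds for Sliced Wasserstein Compression of Noiseless Gaussian Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Sliced Wasserstein compression (SWC) limits the memory of online Bayesian optimization. It deletes dictionary points as long as the gradient posterior moves by at most a budget $\kappa$. The paper that introduced SWC states that it retains $O(\kappa^{-p})$ points in dimension $p$. We determine the worst case over all input streams, with noiseless evaluations and $p\ge2$. For Matérn kernels of non-integer smoothness $\nu>1$ and losses of RKHS norm at most $R$, the worst-case size has order $(1+R)/\kappa$ as $\kappa\to0$. The dimension affects only the constants. For the squared exponential kernel there is no bound: on one stream in a fixed square, SWC holds at least $t/2$ points at time $t$, for every sufficiently small budget and all losses. The upper bound rests on a Bessel inequality for Matérn Lagrange functions that holds for every finite point set.

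## 1 Introduction

Local Bayesian optimization estimates gradients by conditioning a Gaussian process (GP) on function values (Müller et al., 2021; Wu et al., 2023). On a data stream, the set of evaluation points, called the dictionary, keeps growing. *Online Differential Privacy Bayesian Optimization with Sliced Wasserstein Compression* (Anonymous; henceforth the source paper) prunes it greedily within a locally private optimizer, LDP-BO. The claim that LDP-BO needs constant time and space per step rests on Theorem 3.3 of that paper, which bounds the dictionary size by $O(\kappa^{-p})$.

Bounds of this form come from covering arguments. Engel et al. (2004) admit a point only if it is far from the current span in feature space, and compactness then limits the dictionary. Koppel et al. (2021) carry this argument over to Hellinger compression of noisy GP regression, and the source paper follows them. However, SWC measures the effect of a point on a posterior, which differs from its distance to a span. Clustered noiseless observations can reveal derivatives, as the examples of Stein (2011) show.

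The effect of a point is described by its Lagrange function. For Sobolev kernels, decay and stability of these functions are known on quasi-uniform sets (Hangelbroek et al., 2010, 2012). Dictionaries built for gradient estimation need not be quasi-uniform. Arbitrary finite sets are studied in Whitney extension theory. Hölder data admit bounded linear extensions that use boundedly many data values at each location (Fefferman, 2009). Fefferman et al. (2014) showed, using points on a cusp, that Sobolev data in general do not. These results leave the following question open.

*How many points can SWC be forced to retain?*

**Table 1:** Dictionary bounds for a fixed kernel, dimension and norm bound.

| Reference | Criterion | Setting | Size |
|---|---|---|---|
| Koppel et al. (2021) | Hellinger | Noisy | $O(\kappa^{-p})$ |
| Source paper, as stated | Sliced Wasserstein | Noiseless | $O(\kappa^{-p})$ |
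| Theorems 4.1 and 4.2 | Sliced Wasserstein | Noiseless Matérn, $1<\nu\notin\mathbb N$, $p\ge2$ | Exactly of order $\kappa^{-1}$ |
| Theorem 4.3 | Sliced Wasserstein | Noiseless squared exponential, $p\ge2$, small $\kappa$ | Unbounded |

Our contributions are as follows.

- **The optimal Matérn bound.** For non-integer $\nu>1$ we improve $\kappa^{-p}$ to $(1+R)/\kappa$ on every stream, including those generated by LDP-BO. For $p\ge2$ we construct streams that match this in both $\kappa$ and $R$.
- **A counterexample for the squared exponential kernel.** For $p\ge2$ and small $\kappa$, the dictionary can grow linearly in time from an empty start. Compactness of the domain and smoothness of the kernel therefore do not give the stated bound.
- **A limit on faithful compression.** For the same Matérn kernels and $p\ge2$, there are dictionaries of every size from which only an $O(\kappa)$ fraction of the points can be deleted at total error $\kappa$. This applies to every rule that selects a subset.

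The lower bounds concern the compression routine on freely chosen inputs, which is the setting of the source paper's covering argument. We do not claim that its acquisition rule produces these inputs.

## 2 Problem Formulation

Let $F$ be a centered GP on $\mathbb R^p$. Its kernel $K$ is either a Matérn kernel with $\nu>1$ or the squared exponential kernel $e^{-|x-x'|^2/2}$. We normalize $K(x,x)=1$ and write $\operatorname{Cov}\nabla F(\theta)=\beta^2\mathbf I_p$. Let $\mathcal H$ be the RKHS of $K$. We use $\|\cdot\|$ for the norm of $\mathcal H$ and for the $L^2$ norm of random variables.

Given an iterate $\theta$, a loss $f$ and a finite dictionary $D$, the gradient posterior is $\rho_D=N(\mu_D,\Sigma_D)$, where
$$
\mu_D=\nabla K(\theta,D)K(D,D)^{-1}f(D),\qquad
\Sigma_D=\beta^2\mathbf I_p-\nabla K(\theta,D)K(D,D)^{-1}\nabla K(D,\theta).
$$
With $e$ uniform on the unit sphere, the sliced Wasserstein distance is given by
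$$
\mathrm{SW}_2^2(\rho_I,\rho_D)=\frac{|\mu_I-\mu_D|^2}{p}+E_e\Big(\sqrt{e^\top\Sigma_Ie}-\sqrt{e^\top\Sigma_De}\Big)^2. \tag{1}
$$
If $I\subseteq D$, then $\Sigma_D\preceq\Sigma_I\preceq\beta^2\mathbf I_p$. The difference of square roots in (1) is then at least $e^\top(\Sigma_I-\Sigma_D)e/(2\beta)$, so
$$
\mathrm{SW}_2(\rho_I,\rho_D)\ge\max\Big\{\frac{|\mu_I-\mu_D|}{\sqrt p},\ \frac{\operatorname{tr}(\Sigma_I-\Sigma_D)}{2p\beta}\Big\}. \tag{2}
$$

A *stream* is a sequence $(\theta_t,\xi_t,f_t)_{t\ge1}$ of iterates, new points and losses, with $\theta_t$ and $\xi_t$ in a domain $\Theta\subseteq\mathbb R^p$. Starting from $D_0=\emptyset$, the source paper's Algorithm 2 proceeds as follows.

> **SWC at time $t$.** Compute all posteriors with $\theta_t$ and $f_t$.
> 1. Set $\tilde D=D_{t-1}\cup\{\xi_t\}$ and $I=\tilde D$.
> 2. While $I\neq\emptyset$, find $x\in I$ minimizing $\mathrm{SW}_2(\rho_{I\setminus\{x\}},\rho_{\tilde D})$. If the minimum exceeds $\kappa$, stop. Otherwise delete $x$ from $I$.
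> 3. Return $D_t=I$.

Write $M_t=|D_t|$. Let $M^\star(\kappa,R)$ be the supremum of $M_t$ over all times and all streams with $\|f_t\|\le R$. This norm bound is Assumption 4.2 of the source paper. Taking $R=0$ covers the variant that compares covariances only and never looks at the losses.

## 3 Methodology

### 3.1 The cost of one deletion

Let $D=\{x_1,\dots,x_n\}$, $Q=K(D,D)^{-1}$ and $D_{-j}=D\setminus\{x_j\}$. The *innovation*
$$\zeta_j=(QF(D))_j/\sqrt{Q_{jj}}$$
is a unit vector in the span of $F(D)$ and is orthogonal to $F(D_{-j})$.

The map $Z\mapsto\operatorname{Cov}(F(\cdot),Z)$ is an isometry from the closed span of $F$ onto $\mathcal H$. It sends $\zeta_j$ to the *normalized Lagrange function* $u_j$. This function has norm one, vanishes on $D_{-j}$, and is nonzero at $x_j$.

Deleting $x_j$ removes exactly the direction $\zeta_j$ from the conditioning space. Hence, with $b_j=\nabla u_j(\theta)$,
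$$
\Sigma_{D_{-j}}-\Sigma_D=b_jb_j^\top,\qquad \mu_D-\mu_{D_{-j}}=\langle f,u_j\rangle\, b_j. \tag{3}
$$

### 3.2 A Bessel inequality for arbitrary dictionaries

**Assumption 3.1.** *The kernel is Matérn, with spectral density proportional to $(\lambda^2+|\omega|^2)^{-\nu-p/2}$, where $\lambda>0$ and $\nu>1$ is not an integer.*

This includes the usual choices $\nu=3/2$ and $\nu=5/2$.

**Theorem 3.2.** *Under Assumption 3.1 there is a finite $\Lambda=\Lambda(p,\nu,\lambda)$ such that, for every finite $D\subset\mathbb R^p$, all real $a_j$ and all $g\in\mathcal H$,*
$$
\Big\|\sum_ja_ju_j\Big\|^2\le\Lambda\sum_ja_j^2,\qquad \sum_j\langle g,u_j\rangle^2\le\Lambda\|g\|^2 .
$$

No separation or density condition is imposed on $D$. The proof replaces each $u_j$ by a function of comparable norm with the same values on $D$, supported in as small a ball as possible. If too many of these balls overlapped, a linear dependence among Taylor polynomials would let us shrink one of them.

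Bounded overlap is in the spirit of the extension operators of Fefferman (2009). It is compatible with the negative result of Fefferman et al. (2014), because our bound uses a weighted $\ell_2$ norm of the data in place of the trace norm.

## 4 Theoretical Properties

The first result shows that the costs of all single deletions have a bounded sum.

**Theorem 4.1.** *Let Assumption 3.1 hold, and put $C_R=\Lambda\beta(p+1+R)$. For every finite $D\subset\mathbb R^p$, every $\theta\in\mathbb R^p$ and every $f$ with $\|f\|\le R$,*
$$
\sum_{j}\mathrm{SW}_2(\rho_{D_{-j}},\rho_D)\le C_R .
$$
*Consequently $M^\star(\kappa,R)\le C_R/\kappa$ for every $\kappa>0$ and every domain $\Theta$.*

The bound holds along every run of LDP-BO, whatever the acquisition rule, step sizes and privacy noise. The domain need not be compact. This is useful because Gaussian privacy noise can move an unprojected iterate outside any bounded set.

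**Theorem 4.2.** *Let Assumption 3.1 hold, let $p\ge2$, and let $\Theta$ have nonempty interior. There is $c=c(p,\nu,\lambda,\Theta)>0$ such that, for all $\kappa>0$ and $R\ge0$,*
$$
M^\star(\kappa,R)\ge\big\lfloor c(1+R)/\kappa\big\rfloor .
$$
*This size is reached on a stream with constant $\theta_t$.*

Thus the exponent of $\kappa$ depends on neither the dimension nor the smoothness. One might expect the bound to persist for the squared exponential kernel, which is a limit of Matérn kernels. It does not.

**Theorem 4.3.** *Let $K(x,x')=e^{-|x-x'|^2/2}$ and $p\ge2$. There are $\kappa_0>0$ and a sequence of pairs $(\theta_t,\xi_t)_{t\ge1}$ of points in $[-2,2]^2\times\{0\}^{p-2}$ such that, for every $\kappa\in(0,\kappa_0]$ and every sequence of losses,*
$$
M_t\ge t/2\qquad\text{for all }t\ge1 .
$$

Since $M_t\le t$ always, this growth is the fastest possible up to a factor of two.

## 5 Examples

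We describe the two constructions here and verify them in Appendices C and E.

**Example 5.1** (Matérn kernels). Place $N$ points at widely separated scales on the curve $y=ax^\nu$, with $a$ of order $N^{-1/2}$. In any subset, the $\lfloor\nu\rfloor+1$ points nearest the origin reveal the horizontal Taylor polynomial of $F$. Each further point then acts as an independent noisy measurement of $\partial_yF(0)$, with noise variance of order $N$. The noise is the Taylor remainder at that point's scale. Every point therefore has an effect of order $1/N$, and no small subset can replace the rest.

The curve is taken from Fefferman et al. (2014). They used it for the Sobolev spaces $L^{2,q}(\mathbb R^2)$, $q>2$, to show that a large set can control a derivative far better than its small subsets do. Here we compute the limiting contribution of every point in every subset.

**Example 5.2** (Squared exponential kernel). In the plane, let
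$$
T_n=\{(2^{-i-1},0):1\le i\le n\},\qquad o_n=\big((-1)^n,\ (e\,n!)^{-1/2}\big).
$$
Any $n$ of these axis points predict $F(\pm1,0)$ with error of order $(n!)^{-1/2}$. So $o_n$ reveals a vertical derivative partly when $n$ axis points are present, and almost exactly when $n+1$ are present. This makes every axis point expensive to delete.

The stream alternates between two steps:
$$
T_n\cup\{o_n\}\ \longrightarrow\ T_{n+1}\cup\{o_n\}\ \longrightarrow\ T_{n+1}\cup\{o_{n+1}\}.
$$
In the second step the iterate is a critical point of the Lagrange function of $o_n$. SWC then deletes $o_n$ at no cost, and the cycle repeats.

## References

- Anonymous. *Online Differential Privacy Bayesian Optimization with Sliced Wasserstein Compression.* Manuscript.
- T. Bang (1951). A solution of the "plank problem". *Proc. Amer. Math. Soc.* 2.
- Y. Engel, S. Mannor and R. Meir (2004). The kernel recursive least-squares algorithm. *IEEE Trans. Signal Process.* 52.
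- C. Fefferman (2009). Extension of $C^{m,\omega}$-smooth functions by linear operators. *Rev. Mat. Iberoam.* 25.
- C. Fefferman, A. Israel and G. K. Luli (2014). The structure of Sobolev extension operators. *Rev. Mat. Iberoam.* 30. arXiv:1206.1979.
- T. Hangelbroek, F. J. Narcowich and J. D. Ward (2010). Kernel approximation on manifolds I: bounding the Lebesgue constant. arXiv:0909.0033.
- T. Hangelbroek, F. J. Narcowich and J. D. Ward (2012). Polyharmonic and related kernels on manifolds: interpolation and approximation. arXiv:1012.4852.
- A. Koppel, H. Pradhan and K. Rajawat (2021). Consistent online Gaussian process regression without the sample complexity bottleneck. *Stat. Comput.* 31. arXiv:2004.11094.
- S. Müller, A. von Rohr and S. Trimpe (2021). Local policy search with Bayesian optimization. *NeurIPS.*
- M. L. Stein (2011). When does the screening effect hold? *Ann. Statist.* 39. arXiv:1203.1801.
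- H. Triebel (1995). *Interpolation Theory, Function Spaces, Differential Operators.* Barth.
- H. Wendland (2005). *Scattered Data Approximation.* Cambridge University Press.
- K. Wu, K. Kim, R. Garnett and J. R. Gardner (2023). The behavior and convergence of local Bayesian optimization. *NeurIPS.*

## A Background on Matérn Spaces

Let Assumption 3.1 hold, and put $s=\nu+p/2$ and $m=\lfloor\nu\rfloor$. Then $\mathcal H=H^s(\mathbb R^p)$, and $\|u\|^2$ is equivalent to $\|u\|_{L^2}^2+[u]^2$ (Wendland, 2005; Triebel, 1995). For integer $s$, the seminorm is $[u]^2=\sum_{|\alpha|=s}\|\partial^\alpha u\|_{L^2}^2$. Otherwise it is
$$
[u]^2=\sum_{|\alpha|=\lfloor s\rfloor}\iint\frac{|\partial^\alpha u(x)-\partial^\alpha u(y)|^2}{|x-y|^{p+2(s-\lfloor s\rfloor)}}\,dx\,dy .
$$
We use three standard facts, with constants depending only on $p,\nu,\lambda$.

**(S1) Taylor remainder.** If all derivatives of $u$ of order at most $m$ vanish at $x$, then $|u(y)|\le C\|u\|\,|y-x|^\nu$.

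This follows from the Sobolev embedding $H^s\subset C^{m,\nu-m}$, which requires $\nu\notin\mathbb N$.

**(S2) Cutoff.** Fix a smooth $\chi$ with compact support in the open unit ball $B$ and with $\chi(0)=1$. Put $\chi_{y,r}=\chi((\cdot-y)/r)$. For $0<r\le1$,
$$
\|\chi_{y,r}u\|\le C\Big(\|u\|+r^{-\nu}\sup_{B(y,r)}|u|\Big).
$$

To see this, apply the standard bounds $\|\chi w\|\le C\|w\|_{H^s(B)}\le C'(\|w\|_{L^2(B)}+[w])$ to $w(z)=r^{-\nu}u(y+rz)$. This rescaling preserves $[\cdot]$, and undoing it multiplies the $L^2$ norm by $r^s\le1$.

**(S3) Bounded overlap.** If each point lies in the supports of at most $N_0$ of the functions $v_j$, then $\|\sum_ja_jv_j\|^2\le CN_0\sum_ja_j^2\|v_j\|^2$.

This is Cauchy–Schwarz inside the integrals above, where at most $2N_0$ summands are nonzero.

## B Additional Corollaries

SWC renews its budget at every step. The next result describes what can be deleted when $\kappa$ bounds the total error.

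**Corollary B.1.** *Under the assumptions of Theorem 4.2, the following hold.*

*(i) For every $\theta$ and $\|f\|\le R$, one can delete $\lfloor (N/2)\min\{1,\kappa/C_R\}\rfloor$ points from any $N$-point dictionary while moving the posterior by at most $\kappa$.*

*(ii) For $\theta$, $c_0$ and $X_N$ as in Lemma C.2, and for every $f$, deleting any $k$ points from $X_N$ moves the posterior by at least $c_0k/(2p\beta N)$.*

*Proof.* While at least $N/2$ points remain, Theorem 4.1 gives a deletion of cost at most $2C_R/N$. The triangle inequality proves (i). For (ii), sum the bound of Lemma C.2 over the $k$ deletions and apply (2). ∎

For fixed $R$, small $\kappa$ and large $N$, the fraction that can always be deleted therefore has order $\kappa$.

Now feed $X_N$ to SWC at this $\theta$, with $N\ge2C_R/\kappa$. By Theorem 4.1 it deletes at least half the points. It thus ends at distance at least $c_0/(4p\beta)$ from the uncompressed posterior, however small $\kappa$ is.

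## C Supporting Lemmas

**Lemma C.1.** *Let $d\ge0$ and $L=\lceil8\sqrt p\rceil^p$. If a finite set $X\subset\mathbb R^p$ has more than $L^{d+1}$ points, there are $x\in X$ and $y_0,\dots,y_{d+1}\in X\setminus\{x\}$ such that the closed balls $\bar B(y_k,|y_k-x|/2)$ are pairwise disjoint.*

*Proof.* Set $X_0=X$. Given $X_k$, of diameter $\Delta_k$, enclose it in a cube of side $\Delta_k$. Split this cube into $L$ cubes of diameter at most $\Delta_k/8$, and let $X_{k+1}$ be the most populous part. Each of $X_0,\dots,X_{d+1}$ has at least two points.

Choose $x\in X_{d+1}$, and let $y_k$ be a point of $X_k$ farthest from $x$. Then $\ell_k=|y_k-x|$ lies in $[\Delta_k/2,\Delta_k]$, so $\ell_{k+1}\le\ell_k/4$. The balls lie in the disjoint annuli $\ell_k/2\le|\cdot-x|\le3\ell_k/2$. ∎

**Lemma C.2.** *Under the assumptions of Theorem 4.2 there are $\theta\in\Theta$ and $c_0>0$ with the following property. For each $N\ge1$ there is an $N$-point set $X_N\subset\Theta$ such that*
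$$
\operatorname{tr}(\Sigma_{I\setminus\{x\}}-\Sigma_I)\ge c_0/N\qquad\text{whenever }x\in I\subseteq X_N .
$$

*Proof.* Translate so that $0$ is interior to $\Theta$. For a random variable $Z$, write $v(Z)=\operatorname{Cov}(\nabla F(\theta),Z)$.

*Step 1: the iterate.* Let $J_k=\partial_1^kF(0)/k!$ for $0\le k\le m$, and let $G=\partial_2F(0)/\beta$. The spectral representation shows that the $J_k$ are linearly independent and orthogonal to the unit vector $G$. Let $\tilde J_0,\dots,\tilde J_m$ be their Gram–Schmidt orthonormalization.

For $Z\in\{\tilde J_0,\dots,\tilde J_m,G\}$, the function $\operatorname{Cov}(F(\cdot),Z)$ is a nonzero element of $\mathcal H\subset L^2$, so it is not constant. It is a combination of derivatives of $K(\cdot,0)$, hence real analytic on the connected set $\mathbb R^p\setminus\{0\}$. Its gradient therefore vanishes only on a null set. Fix $\theta\in\Theta$ and $\gamma_0>0$ such that $|v(Z)|^2\ge\gamma_0$ for all these $Z$.

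*Step 2: remainders at different scales.* Put
$$
W_h=h^{-\nu}\Big(F(he_1)-\sum_{k\le m}J_kh^k\Big),\qquad \mathcal E(u)=e^{iu}-\sum_{k\le m}\frac{(iu)^k}{k!}.
$$
The spectral representer of $W_h$ is $h^{-\nu}\mathcal E(h\omega_1)$. Integrating out $\omega_2,\dots,\omega_p$ gives
$$
\|W_h\|^2=C\int_{\mathbb R}|\mathcal E(u)|^2(\lambda^2h^2+u^2)^{-\nu-1/2}\,du .
$$
We have $|\mathcal E(u)|\le C\min\{|u|^{m+1},|u|^m\}$ and $m<\nu<m+1$. Monotone convergence gives $\|W_h\|\to w\in(0,\infty)$ as $h\downarrow0$. The representers are bounded in norm and tend to zero pointwise, so $W_h\to0$ weakly.

Fix $N$, and let $x(h)=he_1+w(\beta\sqrt N)^{-1}h^\nu e_2$. Mean-square continuity of $\partial_2F$ gives
$$
F(x(h))=\sum_{k\le m}J_kh^k+wh^\nu Y_h,\qquad Y_h=W_h/w+G/\sqrt N+o(1). \tag{4}
$$
For small $\epsilon>0$, weak convergence lets us choose $h_1,\dots,h_N>0$ successively so that $h_1\le\epsilon$, $h_{i+1}\le\epsilon h_i$, and $|\langle W_{h_i},W_{h_j}\rangle|\le\epsilon$ for $i\ne j$. Set $X_N=\{x(h_1),\dots,x(h_N)\}$. Below, $\epsilon\to0$ with $N$ fixed.

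*Step 3: a change of basis.* Take a subset $I$ with parameters $g_0<\dots<g_{n-1}$, and put $\varphi(h)=wh^\nu Y_h$. Since $|g_l-g_i|\ge g_l/2$ for $i\ne l$, the divided differences of order $k\le m$ satisfy
$$
\varphi[g_0,\dots,g_k]=\sum_{l\le k}\frac{\varphi(g_l)}{\prod_{i\le k,\,i\ne l}(g_l-g_i)}=O(g_k^{\nu-k}).
$$
Replace the first $\min\{n,m+1\}$ observations by their successive divided differences. By (4), these equal $J_k+o(1)$.

Each remaining parameter $h$ satisfies $h\ge g_m/\epsilon$. From $F(x(h))$, subtract the value at $h$ of the polynomial that interpolates the first $m+1$ observations, and divide by $wh^\nu$. The polynomial part of (4) cancels exactly. By Newton's formula, the interpolant of $\varphi$ at $h$ is
$$O\Big(\sum_{k\le m}g_k^{\nu-k}h^k\Big)=O(\epsilon^{\nu-m}h^\nu).$$
The new variable is therefore $Y_h+o(1)$. These operations do not change the span of the observations.

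*Step 4: the limit.* Let $r=\max\{n-m-1,0\}$. The Gram matrix of the new basis converges to an invertible block-diagonal matrix. Its blocks are the Gram matrix of the $J_k$ that occur and $\mathbf I_r+\mathbf 1\mathbf 1^\top/N$. Also $v(Y_h)\to v(G)/\sqrt N$. Hence
$$
p\beta^2-\operatorname{tr}\Sigma_I\ \longrightarrow\sum_{k<\min\{n,m+1\}}|v(\tilde J_k)|^2+\frac r{N+r}\,|v(G)|^2 .
$$
The limit depends on $I$ only through $n$. For $1\le n\le N$, it increases by at least $\gamma_0/(4N)$ from $n-1$ to $n$. There are finitely many subsets, so a small enough $\epsilon$ gives $X_N\subset\Theta$ and the claim with $c_0=\gamma_0/8$. ∎

For the squared exponential kernel in the plane, we use the expansion
$$
F(x,y)=e^{-(x^2+y^2)/2}\sum_{k,l\ge0}Z_{kl}\frac{x^ky^l}{\sqrt{k!\,l!}}
$$
with independent standard normal $Z_{kl}$. Write $Z_k=Z_{k0}$, and let $G_\sigma=\partial_yF(\sigma,0)$ for $\sigma=\pm1$. Each $G_\sigma$ is a unit vector orthogonal to all $Z_k$.

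Let $T$ be a finite subset of the axis points of Example 5.2, identified with their abscissas. Put $\Pi_T(x)=\prod_{x'\in T}(x-x')$. The abscissas sum to at most $1/2$, so
$$
1/2\le|\Pi_T(\pm1)|\le2. \tag{5}
$$

**Lemma C.3.** *Let $\sigma=(-1)^n$. Up to a nonzero scalar factor, the residual of $F(o_n)$ after projection on the span of $F(T)$ equals*
$$
\begin{cases}
Z_{n-1}+o(1),&|T|=n-1,\\
G_\sigma+\Pi_T(\sigma)Z_n+o(1),&|T|=n,\\
G_\sigma+o(1),&|T|=n+1.
\end{cases}
$$
*The errors tend to zero in norm as $n\to\infty$, uniformly in $T$.*

*Proof.* Let $k=|T|$, let $P_T^\perp$ be the residual projection, and put $\Phi(x)=e^{x^2/2}F(x,0)=\sum_iZ_ix^i/\sqrt{i!}$.

The error of polynomial interpolation of $\Phi$ on $T$, evaluated at $\sigma$, is $\Pi_T(\sigma)\Phi[T,\sigma]$. The divided difference satisfies
$$
\sqrt{k!}\,\Phi[T,\sigma]=\sum_{i\ge0}Z_{k+i}\,H_i(T,\sigma)\sqrt{k!/(k+i)!},
$$
where $H_i$ is the complete homogeneous symmetric polynomial of degree $i$. Since $|H_i(T,\sigma)|\le(3/2)^i$ and $k!/(k+i)!\le k^{-i}$, this sum is $Z_k+O(k^{-1/2})$.

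Write $\Pi_T(x)=\sum_{i\le k}w_ix^i$, so that $w_k=1$ and $\sum_i|w_i|\le2$. The variable $\sum_iw_i\sqrt{i!/k!}\,Z_i$ also equals $Z_k+O(k^{-1/2})$. Its covariance with $\Phi(x)$ is $\Pi_T(x)/\sqrt{k!}$, which vanishes on $T$. Thus $P_T^\perp Z_k=Z_k+O(k^{-1/2})$.

The interpolant lies in the span of $F(T)$. Combining the two estimates gives
$$
P_T^\perp F(\sigma,0)=(e\,k!)^{-1/2}\,\Pi_T(\sigma)\big(Z_k+O(k^{-1/2})\big).
$$
Finally, $F(o_n)=F(\sigma,0)+(e\,n!)^{-1/2}(G_\sigma+o(1))$ and $P_T^\perp G_\sigma=G_\sigma$. Therefore
$$
(e\,n!)^{1/2}P_T^\perp F(o_n)=\sqrt{n!/k!}\;\Pi_T(\sigma)(Z_k+o(1))+G_\sigma+o(1).
$$
The three cases follow from (5). ∎

## D Discussions

### D.1 Where the covering argument fails

The source paper's proof infers that a new point is cheap to delete when its kernel section is close to the span of the dictionary. By (3), the cost depends on the residual after normalization, and this can be influential however small the residual itself is. In Example 5.2, each new axis point is exponentially close to an old one, yet its deletion cost stays bounded away from zero.

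### D.2 Adding a nugget

Replacing $K(D,D)$ by $K(D,D)+\tau^2\mathbf I$ with fixed $\tau>0$ restores boundedness for the squared exponential kernel. The innovations have Gram matrix $(Q_{ij}/\sqrt{Q_{ii}Q_{jj}})$. Its norm is at most $1+\tau^{-2}$, because $Q\preceq\tau^{-2}\mathbf I$ and $Q_{jj}\ge(1+\tau^2)^{-1}$. Hence $\sum_j|b_j|^2\le(1+\tau^{-2})p\beta^2$.

Since $f(D)^\top Qf(D)\le R^2$, deleting $x_j$ shifts the mean by at most $R|b_j|$. By (1), its squared cost is at most $(1+R^2)|b_j|^2/p$. The induction that ends the proof of Theorem 4.1 then gives
$$M_t\le(1+\tau^{-2})\beta^2(1+R^2)/\kappa^2.$$
This bound diverges as $\tau\to0$. Theorem 4.3 does not contradict the result of Koppel et al. (2021), who assume noisy observations.

### D.3 Limitations

Integer smoothness is not covered, because (S1) fails there. The constant $\Lambda$ from our proof grows very quickly with $p$ and $\nu$, so the improvement concerns the dependence on $\kappa$ for a fixed kernel and dimension. We analyze the exact distance (1), whereas the source paper's experiments use a Monte Carlo approximation. Its acquisition rule may produce smaller dictionaries than the worst case.

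## E Proofs of the Theorems

*Proof of Theorem 3.2.* Let $d=\binom{m+p}{p}$ be the dimension of the space of polynomials of degree at most $m$. Let $N_0=L^{d+1}$, with $L$ as in Lemma C.1. Let $A$ be a large constant depending only on $p,\nu,\lambda$.

Call $r>0$ *admissible for $j$* if some $v\in\mathcal H$ is supported in $B(x_j,r)$, agrees with $u_j$ on $D$, and has $\|v\|\le A$. Since $\sup|u_j|\le1$, applying (S2) to $\chi_{x_j,1}u_j$ shows that $r=1$ is admissible. Let $r_j\le1$ be the infimum of the admissible radii.

We claim that no point lies in more than $N_0$ of the closed balls $\bar B(x_j,r_j)$.

Suppose that $z$ does, and apply Lemma C.1 to the centers of the balls containing it. This gives a point $x$ and $d+2$ centers whose balls $U_j=\bar B(x_j,|x_j-x|/2)$ are disjoint. At most one $U_j$ contains $z$. So there is a set $\mathcal J$ of $d+1$ of these indices with
$$
|x_j-x|/2<|x_j-z|\le r_j\le1\qquad(j\in\mathcal J). \tag{6}
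$$

The degree-$m$ Taylor polynomials at $x$ of the functions $u_j$, $j\in\mathcal J$, are linearly dependent. Divide a dependence by its coefficient of largest modulus. We obtain a function
$$w=\sum_{j\in\mathcal J}c_ju_j,\qquad |c_j|\le1,\qquad c_i=1\text{ for some }i\in\mathcal J,$$
whose derivatives of order at most $m$ vanish at $x$. Clearly $\|w\|\le d+1$.

Put $r=|x_i-x|/2$ and $v=\chi_{x_i,r}w$. Since $B(x_i,r)\subset B(x,3r)$, (S1) gives $|w|\le C(d+1)(3r)^\nu$ on $B(x_i,r)$. By (S2), $\|v\|$ is bounded by a constant depending only on $p,\nu,\lambda$. We take $A$ to be at least this constant.

On $D$, the function $w$ vanishes except at the points $x_j$, $j\in\mathcal J$. The cutoff vanishes at those with $j\ne i$, because the $U_j$ are disjoint. Also $v(x_i)=u_i(x_i)$. Thus $v=u_i$ on $D$, and $r$ is admissible for $i$. This contradicts (6) and proves the claim.

By compactness, the claim remains true when all radii are slightly enlarged. We can therefore choose functions $v_j$ with $v_j=u_j$ on $D$ and $\|v_j\|\le A$ whose supports overlap at most $N_0$ times.

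The function $\sum_ja_ju_j$ lies in the span of $K(\cdot,D)$. So it has the least norm among all functions with its values on $D$. By (S3),
$$
\Big\|\sum_ja_ju_j\Big\|^2\le\Big\|\sum_ja_jv_j\Big\|^2\le CN_0A^2\sum_ja_j^2 .
$$
This is the first inequality, and the second follows by taking adjoints. ∎

*Proof of Theorem 4.1.* By (1), the cost of deleting $x_j$ is at most $p^{-1/2}|\mu_D-\mu_{D_{-j}}|+q_j$, where
$$
q_j=\sup_{|e|=1}\Big(\sqrt{e^\top\Sigma_{D_{-j}}e}-\sqrt{e^\top\Sigma_De}\Big).
$$

*The means.* Each functional $u\mapsto\partial_iu(\theta)$ has norm $\beta$. Theorem 3.2 gives $\sum_j|b_j|^2\le\Lambda p\beta^2$ and $\sum_j\langle f,u_j\rangle^2\le\Lambda R^2$. By (3) and Cauchy–Schwarz,
$$
p^{-1/2}\sum_j|\mu_D-\mu_{D_{-j}}|\le\Lambda\beta R. \tag{7}
$$

*The covariances.* The matrix $\Sigma_D$ may be nearly singular, so a bound on $\sum_j|b_j|^2$ does not suffice. We apply Theorem 3.2 to a larger set.

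Let $S$ be a set of $p+1$ points disjoint from $D$, and let $\zeta_j'$ be the innovation of $x_j$ in $D\cup S$. Let $\mathcal V$ be the orthogonal complement of the span of $F(D)$ within the span of $F(D\cup S)$. Put $\pi_j=\|P_{\mathcal V}\zeta_j'\|^2$. Summing the second inequality of Theorem 3.2 over an orthonormal basis of $\mathcal V$ gives
$$\sum_j\pi_j\le\Lambda(p+1).$$

Take $g$ in the span of $F(S)$, and let $g_I$ be its residual after projection on the span of $F(I)$. Both $g_{D_{-j}}$ and $\zeta_j'$ lie in $\mathcal V\oplus\mathbb R\zeta_j$, so
$$
g_{D_{-j}}=g_D+a\zeta_j,\qquad \zeta_j'=P_{\mathcal V}\zeta_j'+a'\zeta_j,\qquad a'^2=1-\pi_j .
$$
These two vectors are orthogonal, because $g_{D_{-j}}$ lies in the span of $F(D_{-j}\cup S)$. Hence $a^2(1-\pi_j)\le\pi_j\|g_D\|^2$, which rearranges to $a^2\le\pi_j\|g_{D_{-j}}\|^2$. Since $a^2=\|g_{D_{-j}}\|^2-\|g_D\|^2$, we obtain
$$
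\|g_{D_{-j}}\|-\|g_D\|\le\pi_j\|g_{D_{-j}}\|\le\pi_j\|g\| .
$$
Therefore every random vector $G\in\mathbb R^p$ that is linear in $F(S)$ satisfies
$$
\sum_j\sup_{|e|=1}\Big(\|(e^\top G)_{D_{-j}}\|-\|(e^\top G)_D\|\Big)\le\Lambda(p+1)\sup_{|e|=1}\|e^\top G\| .
$$

Let $G$ be the forward-difference gradient on $S=\{\theta',\theta'+he_1,\dots,\theta'+he_p\}$. Let $\theta'\to\theta$ and $h\to0$, keeping $S$ disjoint from $D$. Then $G\to\nabla F(\theta)$ in mean square, and both sides are continuous in $G$. Hence $\sum_jq_j\le\Lambda(p+1)\beta$. Together with (7), this proves the first assertion.

*The dictionary size.* If SWC deletes a point at time $t$, then $M_t\le M_{t-1}$. Otherwise every single deletion from $\tilde D=D_t$ costs more than $\kappa$, so $\kappa M_t<C_R$. Induction from $M_0=0$ finishes the proof. ∎

*Proof of Theorem 4.2.* Take $\theta_t=\theta$ from Lemma C.2, and feed in the points of $X_N$ in any order. At time $n\le N$, let $u_1,\dots,u_n$ be the normalized Lagrange functions of the first $n$ points. Lemma C.2 and (3) give $|b_j|^2\ge c_0/N$.

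We choose the loss by the sign argument of Bang (1951). Let $g=\sum_j\sigma_ju_j$ have maximal norm over $\sigma\in\{\pm1\}^n$. Expanding $\|g-2\sigma_ju_j\|^2\le\|g\|^2$ gives $|\langle g,u_j\rangle|\ge1$ for every $j$. By Theorem 3.2, the loss $f_n=Rg/\sqrt{\Lambda N}$ has norm at most $R$.

By (2) and (3), every single deletion at time $n$ costs at least
$$
\frac1N\max\Big\{R\sqrt{\frac{c_0}{p\Lambda}},\ \frac{c_0}{2p\beta}\Big\}\ge\frac{2c(1+R)}N,
$$
for a constant $c>0$ independent of $n$, $N$ and $R$.

Take $N=\lfloor c(1+R)/\kappa\rfloor$. If $N=0$ there is nothing to prove. Otherwise the cost exceeds $\kappa$, so nothing is deleted up to time $N$, and $M_N=N$. ∎

*Proof of Theorem 4.3.* All points lie in the first coordinate plane. By reflection symmetry, the components of each $b_j$ normal to this plane vanish, so we compute in the plane. Put
$$
\phi_\sigma(x,y)=\operatorname{Cov}(F(x,y),G_\sigma)=y\,e^{-((x-\sigma)^2+y^2)/2},\qquad \gamma=\langle G_1,G_{-1}\rangle=e^{-2}.
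$$
The functions $\operatorname{Cov}(F(\cdot),Z_n)$ tend to zero in $C^1([-2,2]^2)$. All errors below are uniform in the iterate and in the choice of deleted point.

Split a dictionary $D$ into its axis part $T$ and its off-axis part. Let $V(D)$ be the total variance of $\nabla F(\theta)$ explained by the residuals of the off-axis observations given $F(T)$. Then $\operatorname{tr}\Sigma_D=\operatorname{tr}\Sigma_T-V(D)$. Deleting a point cannot decrease $\operatorname{tr}\Sigma_T$, so
$$
|b_j|^2\ge V(D)-V(D_{-j}). \tag{8}
$$

Let $n$ be large and $\sigma=(-1)^n$. Suppose the current dictionary is $T_n\cup\{o_n\}$.

*Growth step.* Feed in the next axis point, with iterate $\theta=(\sigma,0)$. Then $\tilde D=T_{n+1}\cup\{o_n\}$ and $|\nabla\phi_\sigma(\theta)|=1$. By Lemma C.3, $V(\tilde D)=1+o(1)$.

Deleting $o_n$ makes $V$ zero. Deleting an axis point leaves an axis set $T$ of size $n$, and by Lemma C.3 and (5),
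$$
V=\frac1{1+\Pi_T(\sigma)^2}+o(1)\le\frac45+o(1).
$$
By (8), $|b_j|^2\ge1/6$ for every point of $\tilde D$ once $n$ is large.

*Exchange step.* Next feed in $o_{n+1}$, so that $\tilde D=T_{n+1}\cup\{o_n,o_{n+1}\}$. Put $\eta=\Pi_{T_{n+1}}(-\sigma)$. By Lemma C.3, the two off-axis residuals are proportional to
$$
G_\sigma+o(1)\qquad\text{and}\qquad G_{-\sigma}+\eta Z_{n+1}+o(1).
$$
Hence the innovation of $o_n$ is proportional to $G_\sigma-\alpha(G_{-\sigma}+\eta Z_{n+1})+o(1)$, where $\alpha=\gamma/(1+\eta^2)\in(0,\gamma)$. Its Lagrange function is therefore proportional to a function
$$\psi=\phi_\sigma-\alpha\phi_{-\sigma}+o(1),$$
with the error measured in $C^1([-2,2]^2)$.

Consider the square $\mathcal Q=[\sigma-1,\sigma+1]\times[0,2]$. At its center, $\phi_\sigma-\alpha\phi_{-\sigma}\ge e^{-1/2}(1-\gamma^2)>0.59$. On its boundary, $\phi_\sigma-\alpha\phi_{-\sigma}\le\phi_\sigma\le e^{-1}<0.37$. So for large $n$, the maximum of $\psi$ over $\mathcal Q$ is attained at an interior point. Take that point as the iterate $\theta$. By (3), deleting $o_n$ changes neither the mean nor the covariance, whatever the loss.

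We now bound the cost of every other deletion. Put $a=\nabla\phi_\sigma(\theta)$ and $a'=\nabla\phi_{-\sigma}(\theta)$, so that $a=\alpha a'+o(1)$. The only critical points of $\phi_{-\sigma}$ are $(-\sigma,\pm1)$, which lie outside $\mathcal Q$. Hence $|a'|\ge c_1$ for an absolute constant $c_1>0$. Orthogonalizing the two residuals gives
$$
V(\tilde D)=|a|^2+\frac{|a'-\gamma a|^2}{1-\gamma^2+\eta^2}+o(1)\ \ge\ |a|^2+\frac{(1-\gamma^2)^2c_1^2}{5}-o(1).
$$

Deleting $o_{n+1}$ gives $V=|a|^2+o(1)$. Deleting an axis point leaves an axis set $T$ of size $n$. By Lemma C.3, the residuals are then proportional to $G_\sigma+\Pi_T(\sigma)Z_n+o(1)$ and $Z_n+o(1)$. Their span has the basis $G_\sigma+o(1)$, $Z_n+o(1)$, so again $V=|a|^2+o(1)$. By (8), every point other than $o_n$ has $|b_j|^2\ge c_1^2/6$ once $n$ is large.

*Initialization.* Fix $n_0$ such that both steps work for all $n\ge n_0$. This choice does not depend on $\kappa$. Feed in the $n_0+1$ points of $T_{n_0}\cup\{o_{n_0}\}$ one at a time.

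The Lagrange functions of these finitely many dictionaries are nonconstant and real analytic on the plane. So there is an iterate in $[-2,2]^2$ at which none of their gradients vanishes. Use it throughout this phase, and let $c_2>0$ be the least value of $|b_j|^2$ that occurs.

*Conclusion.* Since $\beta=1$, we set
$$\kappa_0=\frac1{4p}\min\{1/6,\ c_1^2/6,\ c_2\},$$
and let $0<\kappa\le\kappa_0$. By (2), SWC deletes nothing during initialization or in a growth step.

In an exchange step, it first deletes $o_n$, the only point of cost zero. A second deletion, of $x_j$, would leave a covariance that dominates $\Sigma_{\tilde D_{-j}}$. By (2), the distance from $\rho_{\tilde D}$ would then exceed $\kappa$. So SWC stops at $T_{n+1}\cup\{o_{n+1}\}$, and the cycle repeats.

Thus $M_t=t$ for $t\le n_0+1$, and afterwards
$$M_t=n_0+1+\Big\lceil\frac{t-n_0-1}2\Big\rceil\ge\frac t2. \qquad∎$$
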